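# The Log-Star Limit of Comparing and Averaging Local Models in Clustered Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based clustered Federated Learning rests on two operations: comparing local models to find the clusters, and averaging them to reduce error. We determine how well each can be done. There are $m$ clients, each with $n\ge d\,\mathrm{polylog}(dm)$ samples. They fit ridge-regularized linear predictors in $\mathbb R^d$ under a convex, Lipschitz and smooth loss, and the features are only assumed to have bounded norm and covariance. One client can learn its model to accuracy $\sqrt{d/n}$. We prove that the minimax separation for exact cluster recovery is
$$\sqrt{d/n}\;\,2^{-\Theta(\log^*(d/\log m))}\qquad(\log m\le d),$$
and that the minimax error of one-shot averaging, over all local estimators, is
$$\sqrt{d/n}\;\,2^{-\Theta(\log^* m)}\qquad(d\ge \mathrm{polylog}\,m).$$
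Here $\log^*$ is the iterated logarithm. Both rates come from one bias–variance law: the bias of a local model can be divided by $g$, and the price in variance is a tower of exponentials of height $\Theta(\log g)$. The upper bounds use one round of communication and need neither a warm start nor the number of clusters. The lower bounds hold for Huber regression, without computational restrictions.

## 1 Introduction

Phones, hospitals and sensors hold data that cannot be gathered in one place. Federated Learning (FL) trains models where the data is stored. Its central statistical difficulty is heterogeneity, since different clients may need different models. Clustered FL addresses this by training one model for each group of similar clients (Sattler et al., 2019; Mansour et al., 2020; Ghosh et al., 2020).

Harshvardhan, Ghosh and Mazumdar (2022) define the groups through the clients' optimal models. These are within $\epsilon_1$ of each other inside a cluster and at least $\epsilon_2$ apart across clusters. The data distributions are otherwise unrelated. Their algorithm, `SR-FCA`, thresholds distances between locally trained models and later averages the models of the clusters that it merges. This raises two basic questions. How small can the gap $\epsilon_2-\epsilon_1$ be? How much can the averaging of trained models achieve?

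A locally trained model has error of order $\sqrt{d/n}$, but neither operation appears to need accurate models. A distance is a single number, and averaging removes variance. For Gaussian means, a distance can be estimated to within $d^{1/4}/\sqrt n$, and an average of $m$ estimates has error $\sqrt{d/(nm)}$. Both gains rely on the sample mean being unbiased. Empirical risk minimizers are biased, so the issue is how much of the bias can be removed.

**Bias and variance:** We show that the bias can be reduced by an unbounded factor, with no assumption on the labels and no smoothness of the Hessian. However, each halving of the bias costs a constant number of exponentiations of the variance, and this cost is unavoidable.

### 1.1 Our Contributions

#### 1.1.1 Algorithmic

We construct a local estimator, `DEBIAS`, with bias $O(2^{-T}\sqrt{d/n})$. Its standard deviation in every direction is $n^{-1/2}$ times a tower of height $O(T)$, independently of $d$ (Lemma 2). It gives a one-round clustering algorithm, `DB-FCA`, that succeeds at a separation of smaller order than the accuracy to which a client can learn its own model (Theorem 5.1). Averaging its outputs also beats a single client by an unbounded factor (Theorem 5.2).

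#### 1.1.2 Lower Bounds

Both rates are optimal up to the constant in the exponent. The clustering lower bound applies even to algorithms that see all the raw data. The averaging lower bound applies to every local estimator. Hence no jackknife, bootstrap or other bias correction gives one-shot averaging a worst-case gain of even $\log\log m$, whereas pooling the data gains $\sqrt m$.

#### 1.1.3 Technical Novelty

The upper bound runs noiseless gradient descent on the *expectation* of an estimator. Polynomial debiasing performs one such step, but leaves tails too heavy for a second. We restore light tails after each step. A Schatten-norm inequality (Lemma 4) makes this possible at no cost in the dimension.

The lower bound builds a secret-sharing scheme whose leakage falls by one exponential for each constant number of ReLU layers in its decoder. We then realize the decoder *exactly* as the minimizer of a well-conditioned Huber regression.

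## 2 Related Work

Guarantees for clustered FL have been obtained with a warm start (Ghosh et al., 2020), for mixed linear regression (Su et al., 2022; Jain et al., 2023), and under conditions on client gradients (Werner et al., 2023). We use the model of Harshvardhan et al. (2022), which constrains only the minimizers.

Zhang et al. (2013) analyze one-shot averaging and a subsampling correction under higher-order smoothness. Shamir et al. (2014) show that averaging empirical minimizers can be no better than using one machine. Multilevel Monte Carlo gives nearly unbiased minimizers (Asi et al., 2021), but it needs a random and occasionally very large sample, which a client does not have. That bias reduction can force large variance is classical (Doss and Sethuraman, 1989; see also Derumigny and Schmidt-Hieber, 2023). We identify the rate of this trade-off.

Kong and Valiant (2018) estimate the optimal risk of linear regression with fewer samples than learning requires. In contrast, Koltchinskii and Zhilova (2021) show that for general $C^1$ functionals of a Gaussian mean the plug-in rate cannot be improved. Our problem lies between these two.

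Several of our tools are borrowed. Polynomial approximation, pilot estimates and moment matching come from nonsmooth functional estimation (Lepski et al., 1999; Cai and Low, 2011; Jiao et al., 2015). Cancelling Gaussian noise with imaginary noise goes back to Stefanski (1989). The link between bounded indistinguishability and secret sharing is from Bogdanov et al. (2016). Approximating a feedforward network by an energy minimizer appears in Xie and Seung (2003). Iterated logarithms are known in private learning (Alon et al., 2019), but our problem has no privacy constraint.

## 3 Problem Formulation

Client $i\in[m]$ holds $n$ independent samples $z=(x,y)$ from a distribution $P_i$, with $x\in\mathbb R^d$. Samples are independent across clients. For a known loss $\varphi$ and a fixed $\lambda\in(0,1]$, let
$$F_i(w)=\mathbb E_{P_i}\big[\varphi(\langle x,w\rangle,y)-\varphi(0,y)\big]+\tfrac\lambda2|w|^2,\qquad w_i^\star=\arg\min_w F_i(w).$$

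**Definition 1 (Clustering structure; Harshvardhan et al., 2022).** A partition $\mathcal C^\star$ of $[m]$ is an $(\epsilon_1,\epsilon_2)$-clustering, where $0\le\epsilon_1<\epsilon_2$, if $|w_i^\star-w_j^\star|\le\epsilon_1$ within each part and $|w_i^\star-w_j^\star|\ge\epsilon_2$ across parts.

The first task is to recover $\mathcal C^\star$ given $\epsilon_1$ and $\epsilon_2$. The number and sizes of the clusters are unknown. The second task is to estimate a model shared by all the clients.

**Definition 2 (One-shot averaging).** A one-shot averaging scheme outputs $\hat w=\frac1m\sum_iW_i$. Each $W_i\in\mathbb R^d$ is an arbitrary function of the sample of client $i$ and of data-independent randomness, which may be shared.

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. Let $\mathrm{tow}(0)=1$, $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$ and $\log^*t=\min\{j:\mathrm{tow}(j)\ge t\}$. Positive constants $c,C$ depend at most on $\lambda$ and may change between occurrences.

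## 4 Algorithm-`DB-FCA`

The *Debiased Federated Clustering Algorithm* thresholds estimated distances, as the `ONE_SHOT` step of `SR-FCA` does. It differs in what the clients send and in how a distance is estimated.

> **Algorithm 1: `DB-FCA`**
>
> **Input:** $\epsilon_1,\epsilon_2$ and integers $T,k$.
>
> 1. Each client $i$ runs `DEBIAS`$(T,k)$ independently on two halves of its sample and sends the outputs $W_i,W_i'$.
> 2. The server computes $\widehat{\mathsf{dist}}(i,j)=\langle W_i-W_j,\,W_i'-W_j'\rangle_+^{1/2}$.
> 3. It joins $i$ and $j$ when $\widehat{\mathsf{dist}}(i,j)\le(\epsilon_1+\epsilon_2)/2$ and returns the connected components.

### 4.1 `DEBIAS()`

Given $n$ samples, let $n'$ be the largest multiple of $2k^6$ not exceeding $n/4$, and put $\sigma=\sqrt{2d/n'}$. Use four disjoint parts of size $n'$. Primes on $\varphi$ denote derivatives in its first argument.

1. Compute the regularized empirical minimizer $w_0$ on part 1. Put $\xi(z)=\varphi'(\langle x,w_0\rangle,y)\,x$.
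2. Let $\mu$ be the empirical distribution of part 2. If $\mathbb E_\mu xx^\top\not\preceq2I$, return $w_0$.
3. Let $\bar\xi$ be the mean of $\xi$ on part 3.
4. Average $\frac12(\xi(z)-\xi(z'))(\xi(z)-\xi(z'))^\top$ over disjoint pairs from part 4. Let $\hat\Gamma$ be the Frobenius projection of this average onto $\{0\preceq\Gamma\preceq I\}$.
5. Draw $g\sim\mathcal N(0,I)$ and set
$$Y=-\frac{\bar\xi+\lambda w_0+(2I-\hat\Gamma)^{1/2}g/\sqrt{n'}}{\sigma},\qquad \psi(z,u)=\frac{\varphi'(\langle x,w_0\rangle+\sigma u,y)-\varphi'(\langle x,w_0\rangle,y)}{\sigma}.$$
6. Return $W=w_0+\sigma\,\mathcal W_T(Y,G)$. Here $G$ is an array of independent $\mathcal N(0,1/d)$ variables, and $\mathcal W_T$ is the map built from $(\mu,\psi)$ in Appendix A.

### 4.2 Discussion

The vector $Y$ is approximately $\mathcal N(b,I/d)$, where $b=-\nabla F(w_0)/\sigma$. The missing correction $(w^\star-w_0)/\sigma$ is approximately the fixed point $v(b)$ of the gradient step
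$$\Phi_b(v)=v-\eta\big(\lambda v+\mathbb E_\mu[\psi(z,\langle x,v\rangle)\,x]-b\big),\qquad \eta=\frac1{\lambda+2}.\tag{1}$$
The noise in $Y$ is as large as the correction itself, so iterating $\Phi_Y$ need not help. Instead, $\mathcal W_T$ is designed so that its expectation follows the iterates of $\Phi_b$.

The constants in this construction are enormous. Its purpose is to determine the minimax rate, and we report no experiments.

## 5 Theoretical Guarantees

**Assumption 1 (Loss).** For every $y$, the function $\varphi(\cdot,y)$ is convex and $1$-Lipschitz, and its derivative is $1$-Lipschitz.

**Assumption 2 (Features).** For every client, $|x|^2\le d$ almost surely and $\mathbb E\,xx^\top\preceq I$.

**Assumption 3 (Sample size).** $m\ge2$, $d\ge C_0$ and $n\ge C_0\,d\log^{C_0}(dm)$, for a sufficiently large constant $C_0$.

Assumption 1 covers the logistic loss and the Huber loss $\varphi(u,y)=h(u-y)$, where $h(t)=t^2/2$ for $|t|\le1$ and $h(t)=|t|-1/2$ otherwise. No relation between $y$ and $x$ is assumed.

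Put $M_T=\mathrm{tow}(C_1T)$ for a sufficiently large integer constant $C_1$.

**Lemma 1 (Debiasing under Gaussian noise).** *Let $\mu$ be finitely supported, with $|x|^2\le d$ and $\mathbb E_\mu xx^\top\preceq2I$. Let each $\psi(z,\cdot)$ be nondecreasing and $1$-Lipschitz. For every integer $T\ge0$ there is an $M_T$-Lipschitz map $\mathcal W_T(Y,G)$ such that, for all $b\in\mathbb R^d$ and $Z\sim\mathcal N(0,I/d)$ independent of $G$,*
$$|\mathbb E\,\mathcal W_T(b+Z,G)-v(b)|\le2^{-T}(1+|v(b)|).$$

**Lemma 2 (Error after `DEBIAS`).** *Suppose Assumptions 1 and 2 hold, $k\ge\max\{2,\log d,M_T^2\}$ and $n\ge8dk^{12}$. On a possibly enlarged probability space, $W=w^\star+\sigma(\beta+D)$, where $\mathbb ED=0$ and, for $2\le p\le k$ and all unit vectors $u$,*
$$\|\beta\|_p\le C2^{-T}\big(1+\sqrt{p/d}\big),\qquad\|D\|_p\le CM_T\big(1+\sqrt{p/d}\big),\qquad\|\langle u,D\rangle\|_p\le CM_T\sqrt{p/d}.$$

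These lemmas are proved in Appendices A and B.

**Theorem 5.1 (Optimal separation).** *Suppose Assumptions 1–3 hold and $\log m\le d$.*

*(i) For suitable $T$ and $k$, `DB-FCA` returns $\mathcal C^\star$ with probability at least $1-1/(dm)$ whenever*
$$\epsilon_2-\epsilon_1\ge C\sqrt{d/n}\;2^{-c\log^*(d/\log m)}.$$

*(ii) Take the Huber loss, $\epsilon_1=0$ and $\epsilon_2=c\sqrt{d/n}\;2^{-C\log^*(d/\log m)}$. Every algorithm with access to all the data fails with probability at least $1/3$ on some instance.*

*(iii) Take the Huber loss and $m\ge3$. There are $\epsilon_1,\epsilon_2$ with $\epsilon_2-\epsilon_1\ge c\sqrt{d/n}\;2^{-C\log^*d}$ for which the same failure occurs on instances with two clusters, each of size at least $\lfloor(m-1)/2\rfloor$.*

**Remark 1 (Large clusters).** Part (ii) uses small clusters. When $\log m\le\sqrt d$, part (iii) shows that large clusters do not improve the worst-case gap $\epsilon_2-\epsilon_1$, beyond the constant in the exponent.

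**Remark 2 (Comparison with `SR-FCA`).** Thresholding empirical minimizers corresponds to $T=0$ and gives the gap $O(\sqrt{d/n})$. Theorem 5.1 improves this by an unbounded factor as $d/\log m\to\infty$, and shows that further rounds of refinement can change only the constants. Harshvardhan et al. remark that a gap of $\tilde O(1/n)$ suffices. Parts (ii) and (iii) rule this out. The $n^{-1/2}$ scaling noted in their appendix is the correct one.

### 5.1 Convergence of averaged models

**Theorem 5.2 (Optimal one-shot averaging).** *Suppose Assumptions 1–3 hold and all $m$ clients have the same minimizer $w^\star$.*

*(i) For suitable $T$ and $k$, the average of the outputs of `DEBIAS` satisfies*
$$\|\hat w-w^\star\|_2\le C\sqrt{d/n}\;2^{-c\log^*m}.$$

*(ii) Take the Huber loss and $d\ge C_0\log^{C_0}m$. For every one-shot averaging scheme there is an instance with $P_1=\dots=P_m$ on which*
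$$\|\hat w-w^\star\|_2\ge c\sqrt{d/n}\;2^{-C\log^*m}.$$

**Remark 3 (The bias–variance law).** For identical clients using the same estimator independently, the squared error is $|\text{bias}|^2+\text{variance}/m$. Theorem 5.2 therefore says that dividing the bias by $g$ costs a factor $\mathrm{tow}(\Theta(\log g))$ in variance, in the stated range of $n$ and $d$.

**Remark 4 (Scope).** The lower bounds use the jump in the second derivative of the Huber loss. They say nothing about smoother losses. Theorem 5.2(ii) concerns averaging, and does not cover protocols with a nonlinear server. We do not determine the constants in the exponents.

The upper bounds are proved in Appendix C and the lower bounds in Appendices D and E. Standard facts are collected in Appendix F.

# Appendix

## A Proof of Lemma 1

### A.1 Preliminaries

In this appendix, $\|\cdot\|_p$ also integrates over an independent $z\sim\mu$. The covariance bound gives, for any matrix $U$ and vector-valued function $e$,
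$$\mathbb E_\mu|Ux|^2\le2|U|^2,\qquad|\mathbb E_\mu[e(z)x^\top]|^2\le2\,\mathbb E_\mu|e|^2.\tag{2}$$

A *network* of depth $s$ acts on $r\times d$ matrices by
$$U_{i+1}=A_iU_i+\mathbb E_\mu[a_i(z,U_ix)\,x^\top],\qquad0\le i<s,\tag{3}$$
where $A_i\in\mathbb R^{r\times r}$ and $a_i(z,\cdot):\mathbb R^r\to\mathbb R^r$. It has *size* $M$ if $r$, the operator norms of the $A_i$ and the Lipschitz constants of the $a_i(z,\cdot)$ are all at most $M$. By (2), each layer is then $3M$-Lipschitz.

The input $U_0$ has independent rows. The *data rows* are $\mathcal N(b,I/d)$ and the others are $\mathcal N(0,I/d)$. The output $\mathsf N$ is the first row of $U_s$. The layers never depend on $b$.

**Lemma 3 (One gradient step in expectation).** *Let $\mathsf N$ have depth $s\ge1$, size $M\ge C^s$ and $r_0\ge1$ data rows. There is a network $\mathsf N^+$ of depth $s+2$ and size $\exp(\exp M)$, with $(s+2)r_0$ data rows, such that*
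$$|\mathbb E\mathsf N^+-\Phi_b(\mathbb E\mathsf N)|\le C/M\quad\text{for all }b.$$

*Proof of Lemma 1.* Take $\mathcal W_0=0$, and let $T\ge1$. For any $v,v'$, the difference $\Phi_b(v)-\Phi_b(v')$ equals $v-v'$ multiplied by a symmetric matrix between $0$ and $2\eta I$. So $\Phi_b$ is a contraction with factor $2\eta<1$.

Choose $T'=O(T)$ with $(2\eta)^{T'}\le2^{-T}$, and put $r=(2T'+1)^{T'}$. Start from the zero network of depth one with one data row, regarded as having size $C^{T'}2^Tr$. Apply Lemma 3 a total of $T'$ times. The result has at most $r$ data rows, has size $\mathrm{tow}(O(T))$, and satisfies
$$|\mathbb E\mathsf N-v(b)|\le2^{-T}|v(b)|+2^{-T}/\sqrt r.$$

Let $G_1,\dots,G_r$ be independent $\mathcal N(0,I/d)$ vectors with average $\bar G$. If $Y\sim\mathcal N(b,I/d)$, the vectors $Y/\sqrt r+G_l-\bar G$ are independent $\mathcal N(b/\sqrt r,I/d)$. Feed them to the network built for the function $\psi(z,\sqrt r\,u)/\sqrt r$. The corresponding fixed point is $v(b)/\sqrt r$, so multiplying the output by $\sqrt r$ gives the stated bias. The Lipschitz constant is $\mathrm{tow}(O(T))$. ∎

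### A.2 A dimension-free moment bound

**Lemma 4.** *Consider (3) with polynomial activations, which may be random but are independent of $U_0$. Let $U_0$ have independent Gaussian entries of variance at most $\tau^2/d$, and let $\mathbb E_0$ integrate over $U_0$ only. For $p\ge2$,*
$$\|(U_s-\mathbb E_0U_s)x\|_p\le C\tau\sqrt{pr}\,\prod_{i<s}\Big(\|A_i\|_{\rm op}+2\,\big\|\,\|\nabla a_i(z,U_ix)\|_{\rm op}\big\|_{ps}\Big).$$

*Proof.* For operators on $\mathbb R^r\otimes\mathbb R^d$, write $\|J\|_{(p)}=(\operatorname{tr}(JJ^\top)^{p/2}/(rd))^{1/p}$. The Jacobian of $U_0\mapsto U_s$ is $J=J_{s-1}\cdots J_0$, where $J_i=A_i\otimes I+\mathbb E_\mu[\nabla a_i\otimes xx^\top]$.

Put $u_l=e_l\otimes x/\sqrt d$. Since $|u_l|\le1$, Jensen's inequality gives $|J^\top u_l|^p\le u_l^\top(JJ^\top)^{p/2}u_l$. Hence $\sum_l\mathbb E_\mu|J^\top u_l|^p\le2r\|J\|_{(p)}^p$. Apply Fact 2 to each of the $r$ coordinates, and use $|t|^p\le r^{p/2-1}\sum_l|t_l|^p$. This bounds the left side of the lemma by $C\tau\sqrt{pr}\,(\mathbb E\|J\|_{(p)}^p)^{1/p}$. Hölder's inequality, first for Schatten norms and then for expectations, gives
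$$(\mathbb E\|J\|_{(p)}^p)^{1/p}\le\prod_i\big(\mathbb E\|J_i\|_{(ps)}^{ps}\big)^{1/(ps)}.$$

It remains to show that $\|\mathbb E_\mu[R(z)\otimes xx^\top]\|_{(q)}\le2(\mathbb E_\mu f^q)^{1/q}$, where $f=\|R\|_{\rm op}$. Let $B=I\otimes\mathbb E_\mu[fxx^\top]$. By Cauchy–Schwarz, $\mathbb E_\mu[R\otimes xx^\top]=B^{1/2}KB^{1/2}$ for a contraction $K$. Its norm is therefore at most $\|B\|_{(q)}$. For an orthonormal eigenbasis $(v_l)$ of $\mathbb E_\mu[fxx^\top]$,
$$\|B\|_{(q)}^q=\frac1d\sum_l\big(\mathbb E_\mu f\langle x,v_l\rangle^2\big)^q\le\frac{2^{q-1}}d\,\mathbb E_\mu[f^q|x|^2]\le2^{q-1}\mathbb E_\mu f^q.\qquad∎$$

### A.3 Proof of Lemma 3

Call a quantity *moderate* if it is at most $M^{C^s}$ for some constant $C$. The $O(s)$-th power of a moderate quantity is moderate.

**Step 1: Smoothing.** Put $\Omega=(3M)^{s+3}$. Let $\zeta\in\mathbb R^r$ have independent coordinates with the density $\varrho$ of Lemma 7, and set $\bar a_i(z,t)=\mathbb E\,a_i(z,t+\sqrt r\,\zeta/\Omega)$. The smoothing kernel has Fourier support in the ball of radius $\Omega$. By Fact 5,
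$$|\bar a_i-a_i|\le CM^2/\Omega,\qquad\|\nabla^{j+1}\bar a_i\|_{\rm op}\le M\Omega^j\quad(j\ge0).\tag{4}$$
Smooth $\psi$ in the same way, in one dimension, to get $\bar\psi$. It also satisfies (4).

Let $\mathsf T_i(z;t,u)$ be the Taylor polynomial of $\bar a_i(z,\cdot)$ at $t$, of degree $q_i$, evaluated at the increment $u$. For real $u$, (4) gives
$$|\mathsf T_i-\bar a_i(t+u)|\le M\frac{(\Omega|u|)^{q_i+1}}{(q_i+1)!},\qquad\|\nabla_u\mathsf T_i-\nabla\bar a_i(t+u)\|_{\rm op}\le M\frac{(\Omega|u|)^{q_i}}{q_i!}.\tag{5}$$
For $i=s$, the same notation refers to $\bar\psi$.

**Step 2: Polynomial runs.** Let $S,S^0,\dots,S^s$ be independent copies of $U_0$. The copy $S$ is used only in the analysis. For a real or complex input $X$, define recursively $V_0(X)=X$, the *pilots* $\Pi_i=V_i(S^i)$, and
$$V_{i+1}(X)=A_iV_i(X)+\mathbb E_\mu\big[\mathsf T_i\big(z;\Pi_ix,(V_i(X)-\Pi_i)x\big)\,x^\top\big].\tag{6}$$
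Let $\mathcal F_i$ be generated by $S^0,\dots,S^{i-1}$. Given $\mathcal F_i$, the map $V_i$ is a fixed polynomial, and $V_i(S)$ and $\Pi_i$ are independent with the same law.

Put $\Lambda=C\sqrt M(5M)^s$. Choose the degrees from the top down:
$$p_s=2,\qquad q_i=\lceil30\,\Omega^2\Lambda^2p_i\rceil,\qquad p_{i-1}=s\,p_i(q_i+1).$$
Since $p_{i-1}\le M^{O(s)}p_i^2$, all these numbers are moderate. We claim that, for $i\le s$,
$$\big\|(V_i(S)-\mathbb E[V_i(S)\mid\mathcal F_i])x\big\|_p\le\tfrac12\Lambda\sqrt p\qquad\text{for }2\le p\le p_i(q_i+1).\tag{7}$$

Suppose (7) holds at layer $i$. Then $u=(V_i(S)-\Pi_i)x$ has $\|u\|_p\le\Lambda\sqrt p$ in the same range. So for $j\in\{q_i,q_i+1\}$,
$$\big\|(\Omega|u|)^j/j!\big\|_{p_i}\le\big(e\Omega\Lambda\sqrt{p_i/j}\big)^j\le2^{-j}.\tag{8}$$
By (5), the operator norm of $\nabla_u\mathsf T_i$ along this run has $L^{p_i}$ norm at most $2M$. Now suppose (7) holds at all layers $i'<i$. Since $p_{i'}\ge sp_i(q_i+1)$, Lemma 4 gives (7) at layer $i$. The claim follows by induction.

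Next compare (6) with (3) on the same input $S$. By (2), (4), (5) and (8), each layer introduces an $L^2$ error of at most $C(M^2/\Omega+M2^{-q_i})$. The original layers are $3M$-Lipschitz, so
$$\|V_s(S)-U_s(S)\|_2\le C/M.$$
Let $\mathsf V$ be the first row of $V_s$, and put $\theta=\mathbb E[\mathsf V(S)\mid\mathcal F_s]$. Since $U_s(S)$ is independent of $\mathcal F_s$, we obtain
$$\|\theta-\mathbb E\mathsf N\|_2\le C/M.\tag{9}$$

**Step 3: Many copies from one input.** Put $K=q_s$, and take one further independent copy $S'$ of $U_0$. Let $G_l,G_l'$, for $l\le K$, be matrices of independent $\mathcal N(0,1/d)$ entries. Define
$$\tilde S^l=S'+\sqrt K\,(G_l-\bar G)+\mathrm i\sqrt{K-1}\,G_l'.$$
A covariance computation shows that the $\tilde S^l$ are independent. Their entries have real parts of variance $K/d$ and independent imaginary parts of variance $(K-1)/d$. Their moment generating function therefore equals that of $S$, so $\mathbb Ef(\tilde S^l)=\mathbb Ef(S)$ for every polynomial $f$. In particular,
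$$\mathbb E[V_i(\tilde S^l)\mid\mathcal F_i]=\mathbb E[\Pi_i\mid\mathcal F_i].\tag{10}$$

**Step 4: The gradient step.** Let $\pi=\mathsf V(S^s)$, and let $Y$ be any data row. With $\langle\cdot,\cdot\rangle$ extended bilinearly, set
$$\mathsf N'=(1-\eta\lambda)\pi+\eta Y-\eta\,\mathbb E_\mu\Big[x\,\operatorname{Re}\sum_{j=0}^K\frac{\bar\psi^{(j)}(z,\langle x,\pi\rangle)}{j!}\prod_{l\le j}\langle x,\mathsf V(\tilde S^l)-\pi\rangle\Big].$$
Condition on $S^0,\dots,S^s$. By (10) and independence, the sum has expectation $\mathsf T_s(z;\langle x,\pi\rangle,\langle x,\theta-\pi\rangle)$. The increment $\langle x,\theta-\pi\rangle$ satisfies (7), and hence (8). So this Taylor polynomial is within $C/M$ of $\psi(z,\langle x,\theta\rangle)$ in $L^2$.

Since $\mathbb E\pi=\mathbb E\theta$, it follows that $|\mathbb E\mathsf N'-\mathbb E\Phi_b(\theta)|\le C/M$. By (9),
$$|\mathbb E\mathsf N'-\Phi_b(\mathbb E\mathsf N)|\le C/M.$$

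**Step 5: Truncation.** Store real and imaginary parts as separate rows, and carry out all runs in parallel, dropping the run of $S^i$ after layer $i$. Then $\mathsf N'$ has the form (3). It has one linear layer for Step 3, $s$ layers for (6) and one layer for Step 4. It uses $(s+2)r_0$ data rows. It remains to make its activations Lipschitz.

Each activation is a function of a real base point $t$ and an increment $u$. In the last layer, $u$ is the vector of the $K$ increments. By (4), there is a moderate $Q$ that bounds $K$, the width and the norms of the linear parts, and such that each activation has gradient in $(t,u)$ of norm at most $(Q(1+|u|))^Q$.

Let $H_i(p)$ be one plus the largest $L^p$ norm of an increment at the layers $0,\dots,i$, and let $H_{-1}=1$. By (10), each increment is a difference of two quantities with the same conditional mean. Lemma 4 applies to both and gives
$$H_i(p)\le CQ^2\sqrt p\,\big(3\,(Q\,H_{i-1}(psQ))^Q\big)^s.$$
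Taking logarithms and unrolling shows that $\log H_s(2Q+4)$ is moderate.

At layer $i$, replace every increment by its projection onto the ball of radius $R_i\ge2Q$. The activation and the layer become $R_i^{CQ}$-Lipschitz. Evaluated at the untruncated state, an activation changes by at most $(Q(1+|u|))^{Q+2}/R_i$. So the output of the layer changes by at most $H/R_i$ in $L^2$, for some $H\ge2Q$ with $\log H$ moderate.

The total error is at most $\sum_i(H/R_i)\prod_{j>i}R_j^{CQ}$. For $i=s,s-1,\dots,0$, choose
$$R_i=(s+1)MH\prod_{j>i}R_j^{CQ}.$$
The error is then at most $1/M$, and every $\log R_i$ is moderate. The truncated network $\mathsf N^+$ has size $\exp(M^{C^s})$. This is at most $\exp(\exp M)$ when the constant in the hypothesis on $M$ is large enough. ∎

## B Proof of Lemma 2

Put $v^\star=(w^\star-w_0)/\sigma$ and $b=-\nabla F(w_0)/\sigma$. Note that $n'\ge n/8\ge dk^{12}$.

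**The empirical minimizer.** By strong convexity, $\lambda|w_0-w^\star|$ is at most the norm of the empirical gradient at $w^\star$. This gradient is an average of centered vectors with norm at most $2\sqrt d$ and covariance at most $I$. Fact 1 gives
$$\|v^\star\|_p\le C\big(1+\sqrt{p/d}\big)\qquad(2\le p\le k).\tag{11}$$

**The empirical measure.** Let $\mathcal E$ be the event $\mathbb E_\mu xx^\top\preceq2I$. It is independent of $w_0$, and Fact 4 gives $\Pr(\mathcal E^c)^{1/k}\le C/k$.

Condition on part 1. The identity $\nabla F(w^\star)=0$ reads $\lambda v^\star+\mathbb E_P[\psi(z,\langle x,v^\star\rangle)x]=b$. On $\mathcal E$, strong monotonicity therefore gives
$$\lambda|v(b)-v^\star|\le\big|(\mathbb E_\mu-\mathbb E_P)[\psi(z,\langle x,v^\star\rangle)x]\big|.$$
Each summand has norm at most $d|v^\star|$ and second moment at most $d|v^\star|^2$. By Fact 1, the right side has conditional $L^k$ norm at most $C|v^\star|/k$.

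**Gaussian coupling.** Continue to condition on part 1, and let $\Gamma=\operatorname{Cov}\xi\preceq I$. Divide part 3 into $k^6$ blocks of equal size $n''\ge dk^6$. Let $X_j$ be the centered sum of $\xi$ over block $j$, divided by $\sqrt{n''}$.

By Fact 3, we can couple the $X_j$, independently over $j$, with $Z_j\sim\mathcal N(0,\Gamma)$ so that $e_j=(X_j-Z_j)/\sqrt d$ satisfies
$$\|e_j\|_2\le C\sqrt{d/n''}\,\log n''\le Ck^{-2}.$$
Fact 1 and the triangle inequality give $\|e_j\|_k\le C\sqrt k$, so $\|\max_j|e_j|\|_k\le C\sqrt k$ as well. A further application of Fact 1 gives $\|k^{-3}\sum_je_j\|_k\le C/k$.

Fact 1 also gives $\|\hat\Gamma-\Gamma\|_k\le Cd\sqrt{k/n}$. The matrix square root is $1$-Lipschitz in Frobenius norm on $\{A\succeq I\}$. So replacing $\hat\Gamma$ by $\Gamma$ changes $Y$ by at most $Ck\sqrt{d/n}\le C/k$ in $L^k$. Thus
$$Z=-\frac{k^{-3}\sum_jZ_j+(2I-\Gamma)^{1/2}g}{\sqrt{2d}}$$
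is $\mathcal N(0,I/d)$, is independent of parts 1 and 2 and of $G$, and satisfies $\|Y-b-Z\|_k\le C/k$.

**The decomposition.** On $\mathcal E$, put $D=\mathcal W_T(b+Z,G)-\mathbb E_{Z,G}\mathcal W_T(b+Z,G)$. On $\mathcal E^c$, put $D=0$. Fact 2 gives the bound on $\langle u,D\rangle$, and hence $\mathbb E_{Z,G}|D|^2\le CM_T^2$. Applying Fact 2 to $|D|$ gives the bound on $\|D\|_p$.

On $\mathcal E^c$ we have $\beta=-v^\star$. On $\mathcal E$, Lemma 1 gives
$$|\beta|\le M_T|Y-b-Z|+2^{-T}(1+|v(b)|)+|v(b)-v^\star|.$$
The bound on $\beta$ now follows from (11), the estimates above and $M_T/k\le2^{-T}$. ∎

## C Proofs of the Upper Bounds

In both proofs, take $k=\lceil3\log(dm)\rceil$. Assumption 3 provides the sample size required by Lemma 2.

**Proof of Theorem 5.1(i).** Let $T$ be the largest integer with $M_T^8\le\min\{k,d/k\}$, or $T=0$ if there is none. Then $T\ge c\log^*(d/\log m)-C$. Put $\gamma=2^{-T}$. Since $k\le Cd$ and $M_T\ge2^T$, we have $M_T^2\sqrt{k/d}\le C\gamma^2$.

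Fix $i\ne j$ and let $\delta=(w_i^\star-w_j^\star)/\sigma$. Write
$$(W_i-W_j)/\sigma=\delta+\beta+D,\qquad(W_i'-W_j')/\sigma=\delta+\beta'+D'.$$
The pairs $(\beta,D)$ and $(\beta',D')$ are independent, and they satisfy the bounds of Lemma 2 up to a factor of two.

Expand the inner product, and bound each term containing $D$ or $D'$ by conditioning on its other factor. The inner product differs from $|\delta|^2$ in $L^k$ by at most
$$C|\delta|\big(\gamma+M_T\sqrt{k/d}\big)+C\big(\gamma^2+M_T^2\sqrt{k/d}\big)\le C(|\delta|\gamma+\gamma^2).$$
By Markov's inequality, a bound of the same form holds with probability at least $1-e^{-k}$. Taking square roots gives
$$\big|\widehat{\mathsf{dist}}(i,j)-|w_i^\star-w_j^\star|\big|\le C\sigma\gamma.$$
By a union bound this holds for all pairs with probability at least $1-1/(dm)$. If $\epsilon_2-\epsilon_1>2C\sigma\gamma$, every pair is then classified correctly. ∎

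**Proof of Theorem 5.2(i).** Let $T$ be the largest integer with $M_T^2\le\log m$, or $T=0$ if there is none. Then $T\ge c\log^*m-C$. The vectors $D$ of different clients are independent and centered, so
$$\|\hat w-w^\star\|_2\le C\sigma(2^{-T}+M_T/\sqrt m)\le C\sigma2^{-T}.\qquad∎$$

## D Construction of the Hard Instances

### D.1 Secret sharing with a shallow decoder

A *scheme* consists of public randomness, a randomized encoder and a decoder. The encoder maps a secret $s\in\{\pm1\}^r$ to shares $\tau\in\{\pm1\}^N$. The decoder is determined by the public randomness and maps $\tau$ to $\hat s\in[-1,1]^r$.

The *view* consists of the public randomness and the shares, with each share erased independently with probability $1-\delta_0$. The scheme has *error* $\varepsilon$ if $\mathbb E(\hat s_i-s_i)^2\le\varepsilon$ for all $s$ and $i$. It has *leak* $\delta$ if the law of the view is $(1-\delta)Q+\delta Q_s$, where $Q$ does not depend on $s$. In that case the view can be simulated by someone who is told $s$ with probability $\delta$ and is otherwise told nothing.

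**Lemma 5.** *There are absolute constants $\delta_0>0$, $\varepsilon\le1/16$ and $J$ with the following property. For every $\delta\in(0,1/2]$ there is a scheme with error $\varepsilon$ and leak $\delta$, in which $r\le2\log_2^{10}(1/\delta)$ is a power of two and $N=J^{2j}r$ for some $j\le2\log^*(1/\delta)$. The decoder is a ReLU network of depth $O(j)$ and width $O(N)$, whose weight matrices have operator norm $O(1)$ and whose biases have entries $O(1)$.*

*Proof.* If $\delta\ge\delta_0$, use the identity scheme with $r=N=1$. Otherwise, let $r$ be the least power of two that is at least $\log_2^{10}(1/\delta)$. Recursively take an *inner* scheme with leak $1/r$ and secret length $r'$.

We choose $\delta_0$ last, and small enough that $r$ is large. Then $r'\le2\log_2^{10}r\le r^{1/8}$, so $r'$ divides $r$. For large $t$, two iterations of $t\mapsto2\log_2^{10}t$ give at most $\log_2t$. The recursion therefore has at most $2\log^*(1/\delta)$ levels.

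*Encoding.* Fix a small constant $\gamma\le1/2$. Repeat the following $J$ times independently.

1. Draw independent $\theta_i\sim\nu_{s_i}$ for $i\le r$, where $\nu_{\pm1}$ are the laws in Lemma 7.
2. Draw a public Haar orthogonal matrix $H$, and put $a=H\theta$.
3. Draw $\tau^1,\dots,\tau^J\in\{\pm1\}^r$ with conditionally independent entries and $\mathbb E[\tau^c_l\mid a]=\sin(\gamma a_l)$.
4. Cut each $\tau^c$ into pieces of length $r'$. Encode each piece with an independent copy of the inner scheme.

*Decoding.* Let $\chi:\mathbb R\to[-1,1]$ be $1$-Lipschitz and piecewise linear with finitely many pieces, and let it equal $\pm1$ on $(4\mathbb Z\pm1)\cap[-R,R]$. In each repetition, decode the pieces to obtain $\hat\tau^c$. Form $\hat a=(\gamma J)^{-1}\sum_c\hat\tau^c$, and apply $\chi$ to each coordinate of $H^\top\hat a$. Average over the repetitions, multiply by two and clip to $[-1,1]$. This adds a constant number of layers of the stated form, and multiplies the ratio of shares to secret bits by $J^2$.

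*Error.* Put $e=\hat a-a$. We have $|\sin t-t|\le t^2/2$ and $\mathbb Ea_l^4\le3\,\mathbb E|\theta|^4/r^2\le C$. Hence
$$\mathbb E|e|^2/r\le\kappa:=C\big(\gamma^2+\gamma^{-2}J^{-1}+\gamma^{-2}\varepsilon\big).$$

The vector $e$ depends on $H$ only through $a$. So given $(\theta,a,e)$, the matrix $H$ is uniform subject to $H\theta=a$. Thus $H^\top e$ is the sum of $\langle e,a\rangle\theta/|\theta|^2$ and a uniformly oriented vector in $\theta^\perp$ of norm at most $|e|$.

The entries of $\theta$ are odd integers, so $|\theta|^2\ge r$. The conditional second moment of $(H^\top e)_i$ is therefore at most $(\theta_i^2+2)|e|^2/r$. It follows that
$$\mathbb E\,|\chi((H^\top\hat a)_i)-s_i|\le2\Pr(|\theta_i|>R)+\sqrt{(R^2+2)\kappa}.$$
Choose $R$, $\gamma$, $\varepsilon$ and $J$, in this order, so that the right side is at most $1/4$ and $4e^{-J/32}\le\varepsilon$. By Hoeffding's inequality, $\hat s_i=s_i$ except with probability $e^{-J/32}$. The error is again at most $\varepsilon$.

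*Leak.* The view can be simulated from the matrices $H$ and the pieces, when each piece is disclosed independently with probability $1/r$. Call a repetition *safe* if $\max|H_{li}|\le r^{-1/4}$ and at most $r^{1/4}$ of its bits $\tau^c_l$ are disclosed. Safety depends only on $H$ and the disclosed positions, whose law does not involve $s$.

Condition on $H$ and these positions in a safe repetition. The expectation of any product of distinct disclosed bits is the expectation of a product of at most $r^{1/4}$ factors $\sin(\gamma a_l)$. This is a linear combination of values $\mathbb Ee^{\mathrm i\langle t,\theta\rangle}$ with $\max_i|t_i|\le\gamma\le1/2$. By Lemma 7, it does not depend on $s$. These products determine the law of the disclosed bits. So nothing about $s$ is revealed when all repetitions are safe.

In one repetition, the number of disclosed pieces is binomial with mean $J/r'$. For large $r$, it exceeds $r^{1/4}/r'\ge r^{1/8}$ with probability at most $2^{-r^{1/8}}$. An entry of $H$ exceeds $r^{-1/4}$ in absolute value with probability at most $2e^{-\sqrt r/2}$. The leak is therefore at most
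$$J\big(2^{-r^{1/8}}+2r^2e^{-\sqrt r/2}\big)\le2^{-r^{1/10}}\le\delta.\qquad∎$$

For a matrix $A\in\mathbb R^{N\times2N}$, let $\tilde A$ denote $A$ stacked on top of $-A$.

**Lemma 6 (Hiding one bit).** *For $\delta\in(0,1/10]$ there are $N\le C\log^C(1/\delta)$, $1\le\ell\le C\log^*(1/\delta)$ and two laws $\pi_{\pm1}$ on tuples $(A_1,\dots,A_\ell,\tau)$, where $A_i\in\mathbb R^{N\times2N}$, $\|A_i\|_{\rm op}\le1$ and $\tau\in\{\pm1\}^{2N}$, with the following properties. Put $f_0=\tau$ and $f_i=(\tilde A_if_{i-1})_+$.*

*(a) Under $\pi_s$, almost surely $s\,(A_\ell f_{\ell-1})_1\ge C^{-\ell}\sqrt N$.*

*(b) Reveal the matrices, and reveal each entry of $\tau$ independently with probability $\delta_0$. The laws of this view under $\pi_{+1}$ and $\pi_{-1}$ are within $\delta$ in total variation.*

*Proof.* Take $t=\lceil32\log(3/\delta)\rceil$ independent copies of the scheme of Lemma 5 with leak $\delta/(3t)$. Let each encode $(s,\dots,s)$. Each decoded bit, multiplied by $s$, has mean at least $3/4$. By Hoeffding's inequality over the copies, $s$ times the average of all $rt$ decoded bits is at least $1/2$, except with probability $\delta/3$. Condition on this event. The two views are then within $\delta$ of each other.

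Append a layer that sums the decoded bits and divides by $\sqrt{rt}$. Supply the biases by padding the input with ones and carrying these through the layers. Both $u$ and $u_+$ are linear functions of $(u_+,(-u)_+)$. So the network can be written in the stated form with $N=O(J^{2j}rt)$ and $\ell=O(j+1)$.

Finally, divide every matrix by a common constant to make its norm at most one. By homogeneity this multiplies the output by $C^{-\ell}$, which gives (a). ∎

### D.2 A ReLU network as an exact minimizer

Fix a tuple from Lemma 6. Put $\omega=1/16$, $L=\lceil n/d\rceil$ and $\alpha=\delta_0/(2\sqrt L)$. Let $E_i=(I-A_i^\top A_i)^{1/2}$, and define
$$c_{\ell+1}=0,\qquad c_i=\frac{\omega(1+c_{i+1})}{1+c_{i+1}+\omega}\le\omega.$$
For $v=(v_0,\dots,v_\ell)$ with $v_i\in\mathbb R^{2N}$, let
$$\Psi(v)=\tfrac12|v|^2-\omega\alpha\langle\tau,v_0\rangle+\sum_{i=1}^\ell\Big(\tfrac\omega2\big|(\tilde A_iv_{i-1}-v_i)_+\big|^2+\tfrac{c_i}2|E_iv_{i-1}|^2\Big).$$

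Minimize over $v_\ell,v_{\ell-1},\dots$ in turn. Suppose the layers after $i$ contribute $\frac{c_{i+1}}2|v_i|^2$. The scalar function $t\mapsto\frac{1+c_{i+1}}2t^2+\frac\omega2(u-t)_+^2$ has minimizer $\omega u_+/(1+c_{i+1}+\omega)$ and minimum $\frac{c_i}2u_+^2$. So the layers from $i$ onward contribute
$$\tfrac{c_i}2\big(|A_iv_{i-1}|^2+|E_iv_{i-1}|^2\big)=\tfrac{c_i}2|v_{i-1}|^2.$$
By induction, the minimizer is
$$v_0=\frac{\omega\alpha}{1+c_1}\,\tau,\qquad v_i=\frac{\omega}{1+c_{i+1}+\omega}\,(\tilde A_iv_{i-1})_+.\tag{12}$$
Thus $v_i$ is a multiple of $f_i$, with coefficient at least $\alpha(\omega/2)^{i+1}$. Also $|v|\le\alpha\sqrt N$.

### D.3 Realization as a Huber regression

An *atom* $(u,y)$ of weight $a$, where $|u|\le1$, is the sample $(\sqrt d\,u,y)$ drawn with probability $\lambda a/d$. All remaining probability is placed on $(0,0)$. In the variable $v=\sqrt d\,w$,
$$\frac d\lambda F=\tfrac12|v|^2+\sum_{\rm atoms}a\,h(\langle u,v\rangle-y)+\text{const}.$$
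For $|t|<1$ we have $h(t)=t^2/2$, and
$$h(t-1)+h(t+2)=\tfrac12t_+^2+2,\qquad\tfrac{1+b}2h(t-2)+\tfrac{1-b}2h(t+2)=\tfrac32-bt.$$

Use the following atoms.

- For each row $u$ of each map $v\mapsto\tilde A_iv_{i-1}-v_i$, take $(u/\sqrt2,1)$ and $(u/\sqrt2,-2)$, each of weight $2\omega$.
- For each row $u$ of each map $v\mapsto E_iv_{i-1}$, take $(u,0)$ with weight $c_i$.
- For each coordinate vector $u$ of $v_0$, with corresponding entry $\tau_l$, take the *input atoms* $(u,\pm2)$ with weights $\omega(1\pm\alpha\tau_l)/2$.

The resulting convex objective equals $\Psi$, up to a constant, on $\{|v|<1\}$. In every application below $N\le C\log^C(dm)$, so Assumption 3 gives $\alpha\sqrt N<1$. Hence (12) is its exact minimizer.

The total weight is at most $5\omega$ per coordinate. Moreover,
$$\sum_{\rm atoms}a\,uu^\top\preceq\big(2(1+\sqrt2)^2+2\big)\omega I\preceq I.$$

Add one unused coordinate to form a *block* of dimension $d_0=2N(\ell+1)+1$. Place $B=\lfloor d/(2d_0)\rfloor$ blocks on disjoint coordinates. The hypotheses of the theorems ensure $B\ge1$ in each application. The objective is a sum over the blocks, and the resulting distribution satisfies Assumption 2.

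Call coordinates $1$ and $N+1$ of $v_\ell$ the *positive* and *negative outputs* of a block. Let $e_j$ be the difference of these two coordinate vectors in block $j$, divided by $\sqrt2$. Suppose block $j$ is drawn from $\pi_{s_j}$. By Lemma 6(a), the output of sign $-s_j$ is exactly zero. Furthermore, for some $g=C^{-\ell}\alpha\sqrt{N/d}$,
$$g\le s_j\langle e_j,w^\star\rangle\le C^\ell g,\qquad|w^\star|\le\alpha,\qquad\Delta:=\sqrt B\,g\ge C^{-\ell}\sqrt{d/n}.\tag{13}$$

### D.4 Simulating the data

We claim that $2n$ samples can be simulated from the views in Lemma 6(b), up to total variation $d\,2^{-L}$.

Given the matrices, the only part of the data that depends on $\tau$ is the labels of the input atoms. Draw $L$ labels in advance for each input coordinate. Such a coordinate is sampled at most $n/(8d)$ times in expectation. So its labels run out with probability at most $(e/8)^L\le2^{-L}$.

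By Pinsker's inequality, the laws of the $L$ labels under $\tau_l=+1$ and $\tau_l=-1$ are within $2\alpha\sqrt L=\delta_0$. They can therefore be written as $(1-\delta_0)Q+\delta_0Q_\pm$. So they can be generated by someone who is told $\tau_l$ with probability $\delta_0$. This proves the claim. By Assumption 3, we may take $d\,2^{-L}\le(dm)^{-10}$.

## E Proofs of the Lower Bounds

### E.1 Proof of Theorem 5.1(ii)

Take $\delta=\log m/(100d)$, so that $\ell\le C(1+\log^*(d/\log m))$. Divide the clients into $\lfloor m/2\rfloor$ pairs, and give each pair an independent uniform sign $s$.

For the first client of a pair, draw all $B$ blocks independently from $\pi_s$. The second client has the same distribution, except that in every block the positive output is interchanged with the unused coordinate. If $s=-1$, both coordinates vanish and the two minimizers coincide. If $s=+1$, the minimizers are at least $\Delta$ apart.

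To separate different pairs, use the $d'\ge d/2$ remaining coordinates. Input atoms with weights $\omega(1\pm b_l)/2$, where $|b_l|\le1$, place this part of the minimizer at any desired point of $[-\omega,\omega]^{d'}/\sqrt d$. By a volume bound, this cube contains $(c/\Delta)^{d'}$ points at mutual distance at least $\Delta$. Since $\Delta\le\alpha$ is small, there are at least $e^d\ge m$ of them. Assign a different fixed point to each pair, and to the leftover client if there is one.

Every resulting instance has a $(0,\Delta)$-clustering, and this clustering determines all the signs.

For one pair, the two laws of the views have overlap, meaning one minus their total variation distance, at least $(1-\delta)^B\ge m^{-1/50}$. By Section D.4, the two laws of the pair's data have overlap at least $0.9\,m^{-1/50}$. So the Bayes error for its sign is at least $0.45\,m^{-1/50}$.

The pairs are independent. All signs are therefore recovered with probability at most
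$$\exp\big(-0.45\,m^{-1/50}\lfloor m/2\rfloor\big)<2/3.$$
The bound on $\Delta$ in (13) completes the proof. ∎

### E.2 Proof of Theorem 5.1(iii)

Take $\delta=1/(10d)$, so that $\ell\le C\log^*d$. One special client has all its blocks drawn from $\pi_s$, for a uniform sign $s$. Put $e=B^{-1/2}\sum_je_j$. By (13), its minimizer satisfies $s\langle e,w^\star\rangle\ge\Delta$ and $|w^\star|\le\alpha$.

Let $\rho=\alpha^2/\Delta$. Then $\Delta\le\rho\le C^\ell\sqrt{d/n}\le1$. Divide the other clients evenly between the two point masses at $(x,y)=(e,\pm(1+\lambda)\rho)$. Their minimizers are $\pm\rho e$. The special client satisfies
$$|w^\star-s\rho e|^2\le\alpha^2-2\rho\Delta+\rho^2\le\rho^2,\qquad|w^\star+s\rho e|\ge\rho+\Delta.$$
So the instance has a $(\rho,\rho+\Delta)$-clustering, and this clustering determines $s$. The two laws of the data are within $B\delta+2d\,2^{-L}\le1/3$ in total variation. Every algorithm therefore errs with probability at least $1/3$. ∎

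### E.3 Proof of Theorem 5.2(ii)

Take $\delta=c_0/m$ for a small constant $c_0$, so that $\ell\le C\log^*m$. Draw independent uniform signs $s_1,\dots,s_B$, and draw block $j$ from $\pi_{s_j}$. Give the resulting distribution $P$ to every client. We bound the risk averaged over this prior, so we may fix all the randomness of the averaging scheme. We may also assume that this risk is finite.

Define $W(S)=\frac1m\sum_iW_i(S)$, where all the local rules are applied to the *same* sample $S$ of size $n$. Given $P$, this has the same mean as $\hat w$. By Cauchy–Schwarz, its variance in any direction is at most $m$ times that of $\hat w$.

Put $X_j=\langle e_j,W\rangle$. Let $b_j^2$ and $V_j$ be the prior averages of its squared bias and its variance. Then
$$\mathbb E|\hat w-w^\star|^2\ge\sum_j(b_j^2+V_j/m).$$

Let $Q_\pm$ be the law of $S$ given $s_j=\pm1$. By Lemma 6(b) and Section D.4, these laws are within $2\delta$ in total variation. Using (13) and Cauchy–Schwarz,
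$$g-b_j\le\mathbb E[s_jX_j]=\tfrac12\int X_j\,d(Q_+-Q_-)\le\sqrt{2\delta\,\mathbb EX_j^2}\le\sqrt{2\delta}\,\big(C^\ell g+b_j+\sqrt{V_j}\big).$$
Since $\ell=O(\log^*(1/\delta))$, we can choose $c_0$ so that $\sqrt{2\delta}\,C^\ell\le1/2$ and $2\delta\le1/m$. Then $g/2\le2b_j+\sqrt{V_j/m}$, which gives $b_j^2+V_j/m\ge g^2/20$.

Summing over $j$, the average risk is at least $\Delta^2/20$. Now (13) completes the proof. ∎

## F Additional Technical Lemmas

**Fact 1 (Giné et al., 2000, Proposition 3.1).** For independent centered Euclidean random vectors $X_j$ and $p\ge2$,
$$\Big\|\sum_jX_j\Big\|_p\le C\Big(\big(\textstyle\sum_j\mathbb E|X_j|^2\big)^{1/2}+\sqrt p\,\big\|\sum_j\operatorname{Cov}X_j\big\|_{\rm op}^{1/2}+p\,\big\|\max_j|X_j|\big\|_p\Big).$$
The operator norm here is at most $\sum_j\mathbb E|X_j|^2$.

**Fact 2 (Pisier, 1986).** For a standard Gaussian vector $G$, a locally Lipschitz real function $f$ and $p\ge2$, we have $\|f(G)-\mathbb Ef(G)\|_p\le C\sqrt p\,\|\nabla f(G)\|_p$.

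**Fact 3 (Zhai, 2018).** Let $X_1,\dots,X_n\in\mathbb R^d$ be i.i.d. and centered, with covariance $\Gamma$ and $|X_j|\le R$. The quadratic Wasserstein distance between $n^{-1/2}\sum_jX_j$ and $\mathcal N(0,\Gamma)$ is at most $5\sqrt d\,R(1+\log n)/\sqrt n$.

**Fact 4 (Matrix Chernoff bound; Tropp, 2012).** Under Assumption 2, the empirical second-moment matrix of $n$ samples has an eigenvalue above $2$ with probability at most $d(e/4)^{n/d}$.

**Fact 5 (Bernstein's inequality).** If $f\in L^1(\mathbb R^r)$ has Fourier support in the ball of radius $\Omega$, then $\int|\partial_uf|\le\Omega\int|f|$ for every unit vector $u$.

**Lemma 7.** *Let $\varrho$ be the probability density proportional to $(\sin(t/8)/t)^8$. Its characteristic function $\hat\varrho$ is supported in $[-1,1]$. For $s=\pm1$, the weights $\nu_s(t)=4\varrho(t)$ define a probability law on $4\mathbb Z+s$. All three laws have finite fourth moments, and their characteristic functions agree on $[-1/2,1/2]$.*

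*Proof.* The function $\hat\varrho$ is proportional to the eightfold convolution of the indicator of $[-1/8,1/8]$. The moment bounds follow from $\varrho(t)=O(t^{-8})$. By Poisson summation,
$$\sum_{t\in4\mathbb Z+s}4\varrho(t)e^{\mathrm iut}=\sum_{j\in\mathbb Z}\hat\varrho(u+\pi j/2)\,e^{-\mathrm i\pi js/2}.$$
For $|u|\le1/2$ only the term $j=0$ survives, because $\pi/2-1/2>1$. Taking $u=0$ shows that $\nu_s$ has total mass one. ∎
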